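# Rank Embeddings in Dimension min{n, m−1}: A Short Proof for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial model represents rankings by placing voters and alternatives in a common space so that each voter prefers nearer alternatives. The main theorem of Zeitlin and Coupette states that any $n$ strict, complete rankings of $m$ alternatives can be represented in $\mathbb{R}^d$ under any $p$-norm, $1\le p\le\infty$, if $d\ge\min\{n,m-1\}$. We give a short, self-contained proof: we differentiate the norm at $d$ explicit points and solve linear equations. One more elementary lemma extends the proof to every norm on $\mathbb{R}^d$ under the same dimension bound, which settles their Rank-Embeddability Conjecture. With Brouwer's fixed-point theorem, the result also covers complete rankings with ties.

## 1 Introduction

Voting theory and recommender systems often explain rankings by distances. Each agent has an ideal point and orders the available options by how far away they lie. To use such a model, one must choose a dimension and a norm, and either choice could exclude some collections of rankings. This paper gives a simple reason why the norm excludes nothing once the dimension reaches the bound known from the Euclidean case. Near a suitable point, every norm is almost affine, and for affine functions the problem is linear algebra.

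**Motivation and Related Work.** For $n$ voters and $m$ alternatives, Bogomolnaia and Laslier [1] showed that dimension $\min\{n,m-1\}$ suffices under the Euclidean norm. Chen et al. [2] obtained the same bound for the Manhattan norm. Lassota, Vetta, and von Stengel [5] gave short constructions in dimension $m$ for all $p$-norms and in dimension $n$ for $p>1$. In work on proximity search, Skala [7] showed that under any $p$-norm, suitable $d+1$ points of $\mathbb{R}^d$ can be ranked by distance in all possible ways. This amounts to the bound $m-1$.

Zeitlin and Coupette [8] state the bound $\min\{n,m-1\}$ for all $p$-norms. Their argument involves four constructions. Two serve for $p>1$ and require an estimate on $p$-th powers, a lemma on bisectors, and separate arguments for $p=\infty$. The other two serve for $p=1$ and are imported from [2]. They also treat two voters in any normed plane, ask for one construction covering all $p$, and conjecture that the bound holds for every norm.

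**Formal Setting and Intuition.** There are $n\ge1$ voters $1,\dots,n$ and $m\ge2$ alternatives $a_1,\dots,a_m$. (A single alternative can be placed anywhere.) A *profile* gives each voter $i$ a complete, transitive relation $\succsim_i$ on the alternatives. It is *strict* if no voter is indifferent between distinct alternatives, which is the standing assumption in [8]. Let $\mathrm{rk}_i j$ be one plus the number of alternatives that voter $i$ strictly prefers to $a_j$. Then $a_j\succsim_i a_k$ exactly when $\mathrm{rk}_i j\le \mathrm{rk}_i k$.

**Definition 1 (Rank embeddability [8]).** A profile *rank-embeds* into $(\mathbb{R}^d,\|\cdot\|)$ if there are points $\mathbf v_i,\mathbf a_j\in\mathbb{R}^d$ such that, for all $i,j,k$,
$$a_j\succsim_i a_k\iff\|\mathbf v_i-\mathbf a_j\|\le\|\mathbf v_i-\mathbf a_k\|.$$

We will place one group, either the voters or the alternatives, on a sphere, and the other group very close to its center. To first order, the distances between the groups then depend linearly on the displacements from the center.

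**Main Contributions and Techniques.** Section 2 proves the $p$-norm theorem of [8], including $p=1$ and $p=\infty$, using only first derivatives and linear algebra. The same $d$ points serve for every $p$ and for both halves of the bound, and $p$ enters only through one gradient computation. Section 3 finds such points for an arbitrary norm, which proves the conjecture of [8], and then allows ties.

Several ingredients have precedents. Placing voters far from a cluster of alternatives is the idea of [1]. As we recall it, Skala's proof [7] is an induction on the dimension that starts from two opposite points and keeps the voters near the origin, so our second embedding has a similar geometry. Linearizing distances at smooth points of a norm is standard in rigidity theory [3, 4]. Our contribution is to apply this linearization to rank embeddings, where it replaces the norm-specific constructions.

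## 2 Rank-Preserving Embeddings under $p$-Norms

The goal of this section is the main theorem of [8].

**Theorem 1 (Rank embeddability under $p$-norms).** *Let $1\le p\le\infty$ and $d\ge\min\{n,m-1\}$. Every strict profile with $n$ voters and $m$ alternatives rank-embeds into $(\mathbb{R}^d,\|\cdot\|_p)$.*

We treat $d\ge n$ in Proposition 1 and $d\ge m-1$ in Proposition 2. Both start from the following points.

**Definition 2 (Anchors).** Vectors $\mathbf u_1,\dots,\mathbf u_d$ are *anchors* for a norm on $\mathbb{R}^d$ if they have a common norm $\rho>0$, the norm is differentiable at each of them, and its derivatives $f_1,\dots,f_d\colon\mathbb{R}^d\to\mathbb{R}$ at these points are linearly independent.

By independence, we can give $f_1(\mathbf x),\dots,f_d(\mathbf x)$ any prescribed values by choosing $\mathbf x$. By differentiability, for each fixed $\mathbf x$,
$$\|\mathbf u_k+\varepsilon\mathbf x\|=\rho+\varepsilon f_k(\mathbf x)+o(\varepsilon)\qquad(\varepsilon\to0).\tag{1}$$

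**Lemma 1 (Anchors for all $p$-norms).** *For every $1\le p\le\infty$, the vectors*
$$\mathbf u_k=(1,\dots,1,\,2,\,-1,\dots,-1),\qquad k=1,\dots,d,$$
*with the $2$ in position $k$, are anchors for $\|\cdot\|_p$.*

*Proof.* The vectors clearly have a common norm $\rho$. They are the rows of $2I+S$, where $S$ is skew-symmetric. For $p<\infty$, the norm is differentiable at each $\mathbf u_k$ because no coordinate vanishes, and the gradients are the rows of $\rho^{1-p}(2^{p-1}I+S)$. This matrix is invertible, since
$$\mathbf x^{\mathsf T}(2^{p-1}I+S)\,\mathbf x=2^{p-1}\mathbf x^{\mathsf T}\mathbf x>0\qquad\text{for }\mathbf x\ne\mathbf 0.$$
For $p=\infty$, the norm equals the $k$-th coordinate near $\mathbf u_k$, so the gradients are the rows of $I$. ∎

### 2.1 Dimensionality Depending on the Number of Voters

When there are at most $d$ voters, each voter gets an anchor.

**Proposition 1 (Dimensionality depending on $n$).** *If a norm on $\mathbb{R}^d$ has anchors, then every strict profile with $n\le d$ voters rank-embeds under that norm.*

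*Proof.* For each alternative $a_j$, choose $\mathbf x_j$ with $f_i(\mathbf x_j)=\mathrm{rk}_i j$ for all $i\le n$. Set $\mathbf v_i=\mathbf u_i$ and $\mathbf a_j=-\varepsilon\mathbf x_j$. By (1),
$$\|\mathbf v_i-\mathbf a_j\|=\rho+\varepsilon\,\mathrm{rk}_i j+o(\varepsilon).$$
For small $\varepsilon>0$, all $nm$ error terms have absolute value below $\varepsilon/2$. Each voter's ranks are distinct integers, so that voter's distances are ordered exactly as the ranks are. ∎

### 2.2 Dimensionality Depending on the Number of Alternatives

Now the alternatives take the anchors, and the last alternative goes opposite the first. This works because adding a constant to all of a voter's distances does not change their order.

**Proposition 2 (Dimensionality depending on $m$).** *If a norm on $\mathbb{R}^d$ has anchors, then every strict profile with $m\le d+1$ alternatives rank-embeds under that norm.*

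*Proof.* Set $\mathbf a_j=\mathbf u_j$ for $j<m$, and $\mathbf a_m=-\mathbf u_1$. For each voter $i$, let $c_i=(\mathrm{rk}_i1+\mathrm{rk}_i m)/2$, choose $\mathbf y_i$ with $f_j(\mathbf y_i)=\mathrm{rk}_i j-c_i$ for all $j<m$, and set $\mathbf v_i=-\varepsilon\mathbf y_i$.

The distance from $\mathbf v_i$ to $\mathbf a_j$ is $\|\mathbf u_j+\varepsilon\mathbf y_i\|$ for $j<m$, and $\|\mathbf u_1-\varepsilon\mathbf y_i\|$ for $j=m$. Since $-f_1(\mathbf y_i)=\mathrm{rk}_i m-c_i$, equation (1) gives
$$\|\mathbf v_i-\mathbf a_j\|=(\rho-\varepsilon c_i)+\varepsilon\,\mathrm{rk}_i j+o(\varepsilon)\qquad\text{for all }j\le m.$$
As before, for small $\varepsilon>0$, each voter's distances are ordered exactly as the ranks are. ∎

**Example 1.** For $d=2$ and $m=3$, the alternatives lie at $(2,-1)$, $(1,2)$, and $(-2,1)$. Under the Manhattan norm, $f_1(\mathbf x)=x_1-x_2$ and $f_2(\mathbf x)=x_1+x_2$. The ranking $a_2\succ a_1\succ a_3$ gives $c=5/2$ and $\mathbf y=(-1,-1/2)$. With $\varepsilon=1/2$, the voter lies at $(1/2,1/4)$, at distances $11/4$, $9/4$, and $13/4$ from $\mathbf a_1$, $\mathbf a_2$, and $\mathbf a_3$.

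Proposition 2 works directly in the target space. By comparison, the median-based embedding of [8] lies in the hyperplane $x_1+\dots+x_m=1$ of $(\mathbb{R}^m,\|\cdot\|_p)$. That route needs a further step, because the hyperplane need not be isometric to $(\mathbb{R}^{m-1},\|\cdot\|_p)$: for $m=3$ and $p=\infty$, its balls are hexagons.

*Proof of Theorem 1.* Lemma 1 provides anchors. Apply Proposition 1 if $d\ge n$, and Proposition 2 if $d\ge m-1$. ∎

## 3 Norm-Independent Rank-Preserving Embeddings into $\mathbb{R}^d$

The proof of Theorem 1 is complete. We now show that the same method yields Conjecture 1 of [8], which includes their theorem on two voters in the plane.

**Theorem 2 (Rank embeddability under arbitrary norms).** *Let $d\ge\min\{n,m-1\}$, and let $\|\cdot\|$ be any norm on $\mathbb{R}^d$. Every profile with $n$ voters and $m$ alternatives, with or without ties, rank-embeds into $(\mathbb{R}^d,\|\cdot\|)$.*

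For strict profiles, only the anchors are missing. Their existence can be deduced from the almost-everywhere differentiability of convex functions [6, Theorem 25.5]. We give a direct proof instead, based on the classical observation that a convex body is smooth wherever an inscribed ellipsoid touches its boundary.

**Lemma 2 (Anchors for arbitrary norms).** *Every norm on $\mathbb{R}^d$ has anchors.*

*Proof.* Consider the derivatives of the norm at all unit vectors where it is differentiable. It suffices to show that they span the dual space, for then $d$ of them are independent. So fix $\mathbf z\neq\mathbf 0$. We must find such a derivative that does not vanish on $\mathbf z$.

Extend $\mathbf z$ to a basis $\mathbf z,\mathbf b_2,\dots,\mathbf b_d$, scaling the added vectors so that $\sum_k\|\mathbf b_k\|<\|\mathbf z\|$. Let $\langle\cdot,\cdot\rangle$ be the inner product that makes this basis orthonormal, with associated length $|\cdot|$. Let $\mathbf u$ maximize $\|\cdot\|$ on the compact set $\{\mathbf x:|\mathbf x|=1\}$, which contains $\mathbf z$. Then $\langle\mathbf u,\mathbf z\rangle\ne0$. Otherwise $\mathbf u=\sum_k t_k\mathbf b_k$ with all $t_k\in[-1,1]$, so $\|\mathbf u\|<\|\mathbf z\|$, contradicting maximality.

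Put $\lambda=\|\mathbf u\|$, multiply the inner product by $\lambda^2$, and divide $\mathbf u$ by $\lambda$. Now $\|\mathbf u\|=|\mathbf u|=1$, and $\|\mathbf x\|\le|\mathbf x|$ for all $\mathbf x$. Together with the triangle inequality, this gives
$$2-|\mathbf u-\mathbf h|\;\le\;2-\|\mathbf u-\mathbf h\|\;\le\;\|\mathbf u+\mathbf h\|\;\le\;|\mathbf u+\mathbf h|$$
for every $\mathbf h$. Both outer expressions are $1+\langle\mathbf u,\mathbf h\rangle+O(|\mathbf h|^2)$. Hence the norm is differentiable at $\mathbf u$, and its derivative $\langle\mathbf u,\cdot\rangle$ does not vanish on $\mathbf z$. ∎

Ties require exact equalities, so we must remove the error terms. We use a standard consequence of Brouwer's theorem, which states that every continuous map from a closed ball in $\mathbb{R}^N$ to itself has a fixed point.

**Lemma 3 (Local surjectivity).** *Let $H\colon\mathbb{R}^N\to\mathbb{R}^N$ be continuous, with $H(\mathbf 0)=\mathbf 0$ and with an invertible derivative $L$ at $\mathbf 0$. Then the image of $H$ contains a neighborhood of $\mathbf 0$.*

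*Proof.* Choose $\delta>0$ such that $\|\mathbf w-H(L^{-1}\mathbf w)\|_2\le\delta/2$ on the ball $\|\mathbf w\|_2\le\delta$. If $\|\mathbf r\|_2\le\delta/2$, then $\mathbf w\mapsto\mathbf r+\mathbf w-H(L^{-1}\mathbf w)$ maps this ball to itself. At a fixed point, $H(L^{-1}\mathbf w)=\mathbf r$. ∎

*Proof of Theorem 2.* Take anchors from Lemma 2. For strict profiles, Propositions 1 and 2 finish the proof. For profiles with ties, we make the two embeddings exact.

*Case 1: $d\ge n$.* The map $H(\mathbf x)=(\|\mathbf u_k+\mathbf x\|-\rho)_{k\le d}$ has the invertible derivative $(f_1,\dots,f_d)$ at $\mathbf 0$. By Lemma 3, for some $\varepsilon>0$ there are $\mathbf x_1,\dots,\mathbf x_m$ with
$$H(\mathbf x_j)=\varepsilon\,(\mathrm{rk}_1j,\dots,\mathrm{rk}_nj,0,\dots,0).$$
Setting $\mathbf v_i=\mathbf u_i$ and $\mathbf a_j=-\mathbf x_j$ gives $\|\mathbf v_i-\mathbf a_j\|=\rho+\varepsilon\,\mathrm{rk}_ij$.

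*Case 2: $d\ge m-1$.* Put $\mathbf u_{d+1}=-\mathbf u_1$, and define $H(\mathbf y,t)=(\|\mathbf u_k+\mathbf y\|-\rho+t)_{k\le d+1}$ on $\mathbb{R}^{d+1}$. Its derivative at the origin is
$$(\mathbf y,t)\mapsto\bigl(f_1(\mathbf y)+t,\ \dots,\ f_d(\mathbf y)+t,\ -f_1(\mathbf y)+t\bigr).$$
If this vector vanishes, its first and last entries force $t=0$, and then $\mathbf y=\mathbf 0$. So the derivative is invertible. By Lemma 3, for some $\varepsilon>0$ there are $(\mathbf y_1,t_1),\dots,(\mathbf y_n,t_n)$ with
$$H(\mathbf y_i,t_i)=\varepsilon\,(\mathrm{rk}_i1,\dots,\mathrm{rk}_im,0,\dots,0).$$
Setting $\mathbf a_j=\mathbf u_j$ and $\mathbf v_i=-\mathbf y_i$ gives $\|\mathbf v_i-\mathbf a_j\|=\rho-t_i+\varepsilon\,\mathrm{rk}_ij$.

In both cases, each voter's distance to an alternative is a strictly increasing function of its rank. ∎

## 4 Discussion and Conclusion

**Theoretical Results and Implications.** The bound $\min\{n,m-1\}$ follows from two properties shared by all norms on $\mathbb{R}^d$: they have $d$ independent derivatives on a sphere, and they are invariant under $\mathbf x\mapsto-\mathbf x$. No description of bisectors is needed. Moreover, the anchors do not depend on the profile. For each norm on $\mathbb{R}^d$, one fixed placement of $d$ voters accommodates all their complete rankings of any finite set of alternatives. Likewise, one fixed placement of $d+1$ alternatives accommodates every complete ranking of them.

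**Limitations and Future Work.** We have not quantified how small $\varepsilon$ must be. For a general norm, the anchors come from a maximization rather than a formula. Our embeddings also make all voter–alternative distances nearly equal, and it would be useful to know how large the relative gaps can be. Finally, we prove only that the dimension bound is sufficient, and we do not determine the smallest sufficient dimension for a given norm.
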